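\documentclass[a4paper,10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{\LARGE\bf Smallest Markovian Models for a Token Bucket Filter with Varying Packet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many states a Markovian model of a token bucket filter must have when packets of at least two sizes arrive in Poisson streams. The known exact model records the whole buffer content and grows exponentially with the buffer length $L$. We fix the traffic and the bucket size, and ask a model to reproduce the sequence of accepted and lost packets up to the $n$th loss, within a fixed total variation distance. For all $n\ge L^4$ we determine the logarithm of the least cardinality up to constant factors. If $n$ is also polynomial in $L$, the cardinality is $L^{\Theta(1)}$ below full load, $\exp\Theta(\sqrt{L\log L})$ at full load and $\exp\Theta(L)$ in overload. The first two bounds are attained by models whose state anticipates future arrivals. Without anticipation they become $\exp\Theta(\sqrt{L\log L})$ and $\exp\Theta(L)$. In overload, exponentially many states are needed even to approximate the sequence of loss counts over a time much longer than $L$.
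\end{abstract}

\section{Introduction}
Token buckets are a standard means of regulating traffic in packet networks \cite{Turner}. If every packet costs one token, the difference between backlog and token count is a complete state, and loss and delay follow from a Markov chain whose size is linear in the buffer length $L$ \cite{Berger}, \cite{Jennings}. With several packet sizes this is no longer so, because buffer space is released in portions that depend on the order of the stored packets. For related queues with customers of random volume, formulas and estimates for loss probabilities are given in \cite{Tikhonenko}.

Our focus is the model of Schi{\o}ler, Leth and Majumder \cite{SLM}, whose \emph{full state} lists the sizes of all buffered packets. They prefer it to a mean field approximation, which would lack error bounds and higher order statistics, and they give an exponential upper bound on its cardinality. We ask how much of that cardinality is necessary if error bounds and higher order statistics are to be kept. The answer depends on the load and on whether the model is \emph{causal}, meaning that its state is independent of future arrivals. Theorem \ref{main} gives matching bounds, up to constants in the exponent, in all six cases. It holds for every fixed set of at least two packet sizes and for runs of at least $L^4$ losses. We know of no earlier lower bound for this filter, and of no subexponential model with such an error bound.

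That a hidden state may save memory by carrying information about the future is known from L\"ohr and Ay \cite{Lohr} and Ruebeck et al.\ \cite{Ruebeck}. Our anticipating model rests on the rectangle property of communication protocols \cite{KN} and on Doob's $h$-transform. The lower bounds adapt the ideas behind fooling sets \cite{KN}, the index problem \cite{KNR} and set disjointness \cite{BFS}, \cite{Ambainis}. Rare overflows are treated by the usual exponential change of measure \cite{Asmussen}.

We first describe the algorithm and identify the token periods in which the buffer content matters. Next we define the model classes and state the main result. The reduced models are then constructed, followed by the matching lower bounds. A last section treats models that reproduce loss counts only. Supporting estimates are proven in the appendices.

\section{Token Bucket Algorithm}
Packet sizes form a finite set $Z$ of positive integers with
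\[
a=\min Z<b=\max Z .
\]
Packets of size $l$ arrive in independent Poisson streams of rates $\lambda_l>0$. We put $\lambda=\sum_l\lambda_l$ and call $\rho=\sum_l l\lambda_l$ the load. A token arrives at each integer instant. The bucket holds $T\le M$ tokens, where $M\ge b-1$, since otherwise a largest packet could never leave. The buffer holds a word $\z=z_1z_2\cdots$ over $Z$ of volume $|\z|=\sum_i z_i\le L$. The algorithm of \cite{SLM} is as follows.
\begin{itemize}
\item When a token arrives:
\begin{itemize}
\item if $\z$ is non-empty and $T+1\ge z_1$, the head packet \emph{departs} and $T$ becomes $T+1-z_1$;
\item otherwise $T$ becomes $\min\{M,T+1\}$.
\end{itemize}
\item When a packet of size $l$ arrives:
\begin{itemize}
\item if $|\z|+l>L$, it is \emph{lost};
\item otherwise it is \emph{accepted}. It passes at once, using $l$ tokens, if $\z$ is empty and $T\ge l$, and is appended to $\z$ if not.
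\end{itemize}
\end{itemize}
At time $0$ the filter is at \emph{rest}, with an empty buffer and a full bucket. Throughout, $Z$, the rates, $M$ and a tolerance $\varepsilon\in(0,1)$ are fixed, and $L$ is sufficiently large. Positive constants $c,C$ depend only on the fixed data and may change from line to line. Limits refer to $L\to\infty$.

\emph{Slot} $t$ is the interval $(t,t+1)$, and $(T_t,\z_t)$ is the state at its start. The sizes arriving in slot $t$ form a word $\omega_t$. These words are i.i.d.\ with a law denoted $p(\omega)$, and $\cF_t$ is generated by $\omega_0,\dots,\omega_{t-1}$. Marking each letter of $\omega_t$ as accepted or lost gives the marked word $o_t$. The sequence $o_0,o_1,\dots$ is the \emph{trace}. The \emph{$n$-trace} is its part up to and including the slot of the $n$th loss. It determines the class specific losses, backlogs and delays of the run, with time measured in slots.

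\subsection{Change of coordinate}
As in the fixed size case we use the \emph{level} $K=|\z|-T$. By induction, $T<z_1$ whenever $\z$ is non-empty. Hence the buffer is non-empty exactly when $K\ge1$, and then $T\le b-1$. An accepted packet raises $K$ by its size, and a token replaces $K$ by $\max\{-M,K-1\}$. In particular $t+K_t$ never decreases.

A packet of size $l$ which is accepted in slot $t$ and raises the level to $k\ge1$ departs at instant $t+k$, and
\begin{equation}
T_u=u-(t+k-l) \label{tokens}
\end{equation}
for all $u>t$ with $t+k-l\le u<t+k$. Thus the state at time $t$ determines $T_u$ for $t\le u<t+K_t$, as well as the departures up to instant $t+K_t$.

Call slot $t$ \emph{tight} if $\omega_t$ is non-empty and $K_t+|\omega_t|>L-b$. A \emph{flood} is the word $a^{2b+1}$, consisting of $2b+1$ smallest packets. A \emph{probe} at $u$ occurs if $K_u\ge L-2b$ and slots $u,\dots,u+2b$ are floods. The \emph{free walk} is
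\[
X_t=\sum_{v<t}(|\omega_v|-1).
\]

\begin{lemma}\label{basic}
(a) Losses occur only in tight slots, and $K_{t+1}\ge L-2b$ if slot $t$ is tight.

(b) For $v\le u$,
\begin{multline}
K_u\ge\min\Big\{K_v+X_u-X_v,\\
L-2b-\max_{v\le t\le u}(X_t-X_u)\Big\}. \label{low}
\end{multline}

(c) In a probe at $u$, the first packet of a slot $t\in(u,u+2b]$ is accepted exactly when there is a departure at instant $t$.
\end{lemma}
\begin{proof}
A packet of size $l$ lost at level $k$ has $k+l>L-T\ge L-b+1$. So its slot is tight and $K_{t+1}\ge k-1\ge L-2b$. A tight slot without loss has $K_{t+1}\ge L-b$. This gives (a).

The first term in \eqref{low} applies if no slot in $[v,u)$ is tight. Otherwise the second applies, by starting after the last tight slot.

A flood starting at level at least $L-2b$ finds at most $2b$ free places. It therefore suffers a loss and leaves fewer than $a$ free places. By (a) this repeats throughout the probe. A departure frees at least $a$ places, which gives (c).
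\end{proof}

\subsection{Cycles}
The instants of rest divide the trace into i.i.d.\ \emph{cycles}. Let $S_j$ be the total size of the first $j$ packets arriving after the start $t_0$ of a cycle, with $S_0=0$. Within the cycle, and as long as nothing is lost, the $j$th packet raises $t+K$ to
\begin{equation}
t_0-M+S_j, \label{dep}
\end{equation}
which is its departure instant unless it passes at once. Let $\cA$ be the event that the first cycle has a tight slot.

Put $\psi(x)=\log\EE e^{xX_1}=\sum_l\lambda_l(e^{xl}-1)-x$. For $\rho<1$ let $\theta$ be the positive root of $\psi$, and let $\PP^\theta$ be the law with rates $\lambda_le^{\theta l}$. Under $\PP^\theta$ the free walk has drift $\mu=\psi'(\theta)>0$, so it stays positive forever with positive probability. On $\cF_t$ we have $d\PP/d\PP^\theta=e^{-\theta X_t}$. The next lemma is proven in Appendix A.

\begin{lemma}\label{cycles}
(a) The expected number of tight slots in the $n$-trace is at most $Cn$.

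(b) If $\rho\le1$, the expected number of losses in the first cycle, given $\cA$, is at most $2L$.

(c) If $\rho<1$, then $ce^{-\theta L}\le\PP(\cA)\le Ce^{-\theta L}$. Moreover $\PP(B\mid\cA)\le C\,\PP^\theta(B\cap\cA)$ for every event $B$ determined at the end of the first tight slot.
\end{lemma}

For $\rho=1$ we use a classical fact \cite[XII.7, XVIII.5]{Feller}. For a non-degenerate integer random walk with mean zero and finite variance, and for fixed $x\ge0$,
\begin{equation}
cj^{-1/2}\le\PP\big(\max_{t\le j}X_t\le x\big)\le Cj^{-1/2},\quad j\ge1. \label{ladder}
\end{equation}

\section{Probabilistic Models and Their Cardinality}
A \emph{Markovian model} consists of a finite state set, an initial distribution and probabilities $P(s;o,s')$ of emitting the marked word $o$ while moving from $s$ to $s'$. Its states need not have any physical meaning.

The model is \emph{causal} if in every state the emitted word, stripped of its marks, has law $p$. Equivalently, it is a randomized finite machine which reads the Poisson arrivals and marks them. The full state model is causal. So is any finite mean field model that is fed by the arrivals and redraws head packet sizes at random.

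For exact models the full state cannot be improved by more than a constant factor. Let $\beta>1$ solve $\sum_{l\in Z}\beta^{-l}=1$.

\begin{proposition}\label{exact}
The full state model has at most $C\beta^L$ states. Every Markovian model whose trace has exactly the law of the filter has at least $c\beta^L$ states.
\end{proposition}
\begin{proof}
The number of words of volume $j$ is $\beta^j$ times the probability that a renewal process with step law $(\beta^{-l})_{l\in Z}$ visits $j$. Any $b$ consecutive non-negative integers contain a visit, so there are $\Theta(\beta^L)$ words of volume at most $L$.

Let slot $0$ bring a word $a^{M+2}\mathbf{v}b$ of volume at most $L-b$, and let each of slots $1,\dots,L$ bring $a^{L+1}$. As in a probe, the marks of these $L$ slots reveal the departures at instants $2,\dots,L$. From instant $(M+2)a-M$ on, the gaps between departures spell $\mathbf{v}baa\cdots$, so the marks determine $\mathbf{v}$. For each $\mathbf{v}$ choose a model state which can follow slot $0$ and can emit this continuation. Different $\mathbf{v}$ must get different states, or the model would emit an impossible trace.
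\end{proof}

Let $N(L,n)$ be the least cardinality of a Markovian model whose $n$-trace is within total variation distance $\varepsilon$ of that of the filter. Let $N_{\rm c}(L,n)$ be the same minimum over causal models. Both are non-decreasing in $n$, and $N\le N_{\rm c}\le C\beta^L$.

\begin{theorem}\label{main}
Fix $Z$ with at least two sizes, positive rates, $M\ge b-1$ and $\varepsilon\in(0,1)$. For large $L$ and all $n\ge L^4$, put $\Lambda=\min\{\log n,L\}$. Then $\log N(L,n)$ and $\log N_{\rm c}(L,n)$ lie between $c$ and $C$ times the following entries.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & \rho<1 & \rho=1 & \rho>1\\ \hline
\log N & \Lambda & \sqrt{L\Lambda} & L\\
\log N_{\rm c} & \sqrt{L\Lambda} & L & L
\end{array}
\]
\end{theorem}

The upper bounds are proven in Section \ref{upper} and the lower bounds in Section \ref{lower}.

\subsection{Example}
The numerical study in \cite{SLM} uses $Z=\{1,2,3,4\}$ with proportions $4:3:2:1$. Here $\beta\approx1.93$, whereas the bound given there has base $4$. The rates $\lambda=0.25$, $0.5$ and $1$ of that study give $\rho=0.5$, $1$ and $2$, one for each column. With $\lambda=0.25$ and $n=L^4$, the least cardinality is $\Theta(\beta^L)$ for exact models, $\exp\Theta(\sqrt{L\log L})$ for causal approximations, and $L^{\Theta(1)}$ for unrestricted approximations.

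\section{Reduced Models}\label{upper}
The full state model gives the upper bound $CL$ for every entry of the table. It remains to treat three entries, for $\log n\le L$.

\subsection{An anticipating state}
The level decides all marks outside tight slots, and within a tight slot only the token count is needed in addition. We therefore keep just those token counts which the present buffer determines and \emph{which will later be needed}. Define $Y_t=(K_t,\phi_t)$, where $\phi_t$ is the partial map given by
\[
\phi_t(j)=T_{t+j}\quad\mbox{if $0\le j<K_t$ and slot $t+j$ is tight.}
\]
The domain of $\phi_t$ depends on future arrivals. We show that $Y_t$ is nevertheless the state of a Markovian model.

Let $y=(k,\phi)$. The \emph{replay} of $y$ on $k$ arrival words starts at level $k$. In step $j=0,\dots,k-1$ it checks that the next word is tight at the current level if and only if $j\in\operatorname{dom}\phi$. It marks a tight word using the token count $\phi(j)$, accepts all of any other word, and updates the level. Let $F_y$ be the set of word sequences that pass all checks, and put $h(y)=\PP(F_y)$. For $k\le0$ there is nothing to check and $h(y)=1$. Since a replay remembers only the level, $h(y)$ is obtained from a product of at most $L$ matrices indexed by levels.

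Call $(y,o,y')$, with $y'=(k',\phi')$, \emph{compatible} if:
\begin{itemize}
\item[(i)] the first step of the replay of $y$ passes its check on the word $\omega$ underlying $o$, and yields $o$ and $k'$ (for $k\le0$, the filter with empty buffer and $-k$ tokens yields them);
\item[(ii)] on $0\le j<k-1$, the partial maps $\phi'(j)$ and $\phi(j+1)$ have the same domain and values;
\item[(iii)] every other value $\phi'(j)$ is the token count that \eqref{tokens} derives from $k$ and the accepted packets of $o$.
\end{itemize}

\begin{lemma}\label{markov}
The process $Y_t$ is the state of an exact Markovian model. It starts from level $-M$ with the empty map, and
\[
P(y;o,y')=p(\omega)\,h(y')/h(y)
\]
for compatible triples, while $P(y;o,y')=0$ for all others.
\end{lemma}
\begin{proof}
Say that a past $o_0,\dots,o_{t-1}$ \emph{agrees} with $y$ if $K_t=k$ and $T_{t+j}=\phi(j)$ on $\operatorname{dom}\phi$. By \eqref{tokens} this is a property of the past alone. After such a past, replay and filter coincide until a check fails. Hence $Y_t=y$ if and only if the past agrees with $y$ and $(\omega_t,\dots,\omega_{t+k-1})\in F_y$.

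Fix a past that agrees with $y$. Given this past, $Y_t=y$ has probability $h(y)$. The event
\[
\{Y_t=y,\ o_t=o,\ Y_{t+1}=y'\}
\]
is empty unless the triple is compatible. It implies that $\omega_t=\omega$ and that the following words lie in $F_{y'}$. Conversely, let the triple be compatible and let these two conditions hold. Then (i) gives $o_t=o$ and $K_{t+1}=k'$. By (ii) and (iii) the extended past agrees with $y'$, so $Y_{t+1}=y'$. As $k'\ge k-1$, (i) and (ii) now give $Y_t=y$. The event thus has conditional probability $p(\omega)h(y')$.

Finally, $v+K_v\le t+K_t$ for $v<t$. So $Y_0,\dots,Y_{t-1}$ are functions of the past and $Y_t$, and conditioning on them changes nothing.
\end{proof}

\subsection{Truncation of the state space}
For $\rho\le1$ few patterns of tight slots are likely. The following is proven in Appendix B.

\begin{lemma}\label{patterns}
Let $\rho\le1$ and let $1\le w\le L$ be an integer. There is a family $\cG$ of at most $e^{Cw}$ sets of integers, closed under taking non-empty initial segments, such that each set has least element $0$ and at most $w+1$ elements, and the following holds. If slot $t$ is tight, then given $\cF_{t+1}$ the set
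\[
\{0\le j<L:\mbox{slot $t+j$ is tight}\}
\]
lies outside $\cG$ with probability at most $Ce^{-cw}$ for $\rho<1$, and at most $Ce^{-cw^2/L}$ for $\rho=1$.
\end{lemma}

Keep the states $(k,\phi)$ in which $\operatorname{dom}\phi$ is empty or a translate of a member of $\cG$. There are at most $CL^2e^{Cw}$ of them. Redirect all transitions into other states to the initial state.

The $n$-trace is affected only if $Y_t$ leaves the kept states by the slot of the $n$th loss. That slot is tight, so the first tight slot listed in such a $Y_t$ belongs to the $n$-trace. By Lemmas \ref{cycles}(a) and \ref{patterns}, the error is at most $Cne^{-cw}$ for $\rho<1$ and $Cne^{-cw^2/L}$ for $\rho=1$. It is at most $\varepsilon$ for $w=\lceil C\log n\rceil$ and $w=\lceil C\sqrt{L\log n}\rceil$ respectively. If this $w$ exceeds $L$, the full state model is small enough. This proves the upper bounds on $N$.

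\subsection{A causal model for light load}
Let $\rho<1$. A cycle that overflows is very likely to do so about $L/\mu$ slots after its start. A causal model can use this fact in place of anticipation.

Measure time from the last rest, and put $U=\{u:|u-L/\mu|\le w\}$ with $1\le w\le L$. The model stores the level, the time (until it has passed $U$), and those $T_u$, $u\in U$, which have already been fixed by \eqref{tokens}. This takes at most $CL^2(b+1)^{2w+1}$ states. The model marks correctly until a tight slot $u\notin U$ occurs, at which point we let it mark arbitrarily and restart.

Within a cycle $K_u\le X_u-M$, so a tight slot $u$ requires $X_{u+1}\ge L-b$. For $|x|\le\theta/2$ this has probability at most
\[
C\exp\{-(\theta+x)L+u\,\psi(\theta+x)\}.
\]
Take $x=\delta w/L$ to the left of $U$ and $x=-\delta w/L$ to the right, with a small constant $\delta$. Since $\psi(\theta+x)=\mu x+O(x^2)$, the bound is at most $Ce^{-\theta L-cw^2/L}$ at the edges of $U$. It is multiplied by at most $e^{-c/L}$ with each further slot away from $U$. A cycle therefore fails with probability at most $CLe^{-\theta L-cw^2/L}$.

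By Lemma \ref{cycles}(a,c) and Wald's identity, on average at most $Cne^{\theta L}$ cycles begin in the $n$-trace. The total error is thus at most $CnLe^{-cw^2/L}$, and $w=C\sqrt{L\log n}$ suffices. Again the full state model covers $w>L$.

\section{Bounding State Space Cardinality from Below}\label{lower}
By monotonicity we may assume $L^4\le n\le e^L$. The plan is to let probes read out random parts of the buffer content, which a small model cannot have stored.

\subsection{Randomness of the buffer content}
A \emph{block} is a set of $2b$ consecutive integers, and a \emph{$k$-window} is a union of $k$ disjoint blocks. Let $q<1$ bound the probability of any single packet size, under $\PP$ and, when $\rho<1$, under $\PP^\theta$. For every $k$-window $\Pi$ of positive integers and every set $V$,
\begin{equation}
\PP(\{S_0,S_1,\dots\}\cap\Pi=V)\le q^k, \label{anti}
\end{equation}
and likewise under $\PP^\theta$. Indeed, the first partial sum in a block lies among its first $b$ points, so the next one also lies in the block. Thus $V$ prescribes the increment after each of $k$ successive stopping times.

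A \emph{trial} starts at rest, runs to its first tight slot $\sigma$, and ends at the next rest. Trials are i.i.d. We call instant $\sigma+1$ the \emph{cut}. Put $m=\lfloor L/2\rfloor$ and
\[
D=\{1\le i\le m:\mbox{a packet departs at }\sigma+1+i\}.
\]
By Lemma \ref{basic}(a), $D$ is determined at the cut, and the trial lasts more than $m$ further slots.

\begin{lemma}\label{fresh}
There is an event $G$, determined at the cut, with $\PP(G)\to1$ and the following property. For every $k$, every $k$-window $\Pi\subseteq[1,m]$ and every $V$,
\[
\PP(G,\,D\cap\Pi=V)\le\gamma_k:=
\begin{cases}Cq^k\log L,&\rho<1,\\ L^6q^k,&\rho\ge1.\end{cases}
\]
\end{lemma}

Divide the time after the cut into \emph{steps}. A step lasts $2b+1$ slots, and is then prolonged until $X$ equals its maximum since the cut. Steps are i.i.d., and by \eqref{low} each starts at level at least $L-2b$. A step that begins with $2b+1$ floods is therefore a probe, and it needs no prolongation.

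Let $E$ be the event that $k$ such steps are completed within $m$ slots after the cut. On $E$, let $\Pi\subseteq[1,m]$ be the $k$-window read by the first $k$ of them, measured from the cut. Both $E$ and $\Pi$ depend only on arrivals after the cut. Let $V$ be the set of positions in $\Pi$ whose slots begin with an accepted packet. By Lemma \ref{basic}(c), the filter always has $V=D\cap\Pi$.

\begin{lemma}\label{probes}
For a small constant $\delta>0$, let $k$ be $\lfloor\delta\log n\rfloor$, $\lfloor\delta\sqrt{L\log n}\rfloor$ or $\lfloor\delta L\rfloor$, according as $\rho<1$, $\rho=1$ or $\rho>1$. Then $\PP(E)\ge n^{-1/4}$ for $\rho\le1$, and $\PP(E)\to1$ for $\rho>1$.
\end{lemma}

Both lemmas are proven in Appendix C.

\subsection{General models}
Take $k$ from Lemma \ref{probes}. With probability tending to one, the $n$-trace of the filter includes the $m$ slots after the cut of some trial satisfying $E$. For $\rho\le1$, such a trial is very likely to be among the first $\lceil n^{1/3}\rceil$, and these have $o(n)$ expected losses by Lemma \ref{cycles}(b). For $\rho>1$ the first trial will do, with $O(L)$ expected losses up to that point. Since $E$ is independent of the history at the cut, $D$ has its usual law in the first trial satisfying $E$.

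Now take a model with $N$ states and error at most $\varepsilon$. On its trace, define trials, $D$, $E$ and $\Pi$ by running the true filter on the emitted arrival words, and read $V$ from the emitted marks. For a state $s$ and a fixed set $D$, let $f_s(D)$ be the probability of $V=D\cap\Pi$, given $E$, when the model is in state $s$ at the cut. Put $f_s=0$ if $E$ is impossible from $s$, and let $f=\sum_sf_s$.

Each $f_s$ is an average of indicators of events $D\cap\Pi=V$. Hence, for the filter, Lemma \ref{fresh} gives
\[
\EE[f(D);G]\le N\gamma_k .
\]
Put $\eta=(1-\varepsilon)/3$ and consider the following test. The $n$-trace must include the $m$ slots after the cut of a trial satisfying $E$, and the first such trial must have
\[
f(D)\le\eta\quad\mbox{and}\quad V=D\cap\Pi .
\]
The filter passes with probability at least $1-o(1)-N\gamma_k/\eta$.

For the model, condition on the history and the state $s$ at the $j$th cut. If $f(D)\le\eta$, then $E$ and $V=D\cap\Pi$ occur together with at most $\eta$ times the probability of $E$. Sum over $j$, on the events that no earlier trial satisfied $E$. This shows that the model passes with probability at most $\eta$.

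Therefore $\varepsilon\ge1-o(1)-N\gamma_k/\eta-\eta$, and $N\ge c/\gamma_k$. In all three regimes $\log(1/\gamma_k)\ge ck$. This proves the lower bounds on $N$, and also the one on $N_{\rm c}$ for $\rho>1$.

\subsection{Causal models}
Feed a causal model and the filter with the same arrivals. A wrong mark by the slot of the filter's $n$th loss makes the model's $n$-trace impossible for the filter. So it suffices to show that a small model makes such an error with probability tending to one.

We use the following observation. Suppose that the departures in disjoint blocks $I_1,\dots,I_k$ are already determined. Suppose also that for each $i$ an event $E_i$, concerning future arrivals only and of probability at least $\pi$, forces a probe of $I_i$. For a model state $s$, let $V_i(s)\subseteq I_i$ be the model's most likely answer to that probe, given $E_i$. There are at most $4^b$ answers. Hence the model errs with probability at least $4^{-b}\pi$, unless the departures in $\bigcup_iI_i$ are exactly $\bigcup_iV_i(s)$. At most $N$ departure patterns are exempt in this way.

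\emph{Full load.} Let $\rho=1$, and measure time from the cut of a trial. Put $u_i=2bi$ and $I_i=(u_i,u_i+2b]$ for $1\le i\le k=\lfloor m/2b\rfloor-1$. Let $E_i$ say that $X$ is at its maximum since the cut at time $u_i$, and that $2b+1$ floods follow. Time reversal and \eqref{ladder}, applied to $-X$, give $\pi\ge cL^{-1/2}$.

If $N\gamma_k\le1/2$, then by Lemma \ref{fresh} the pattern is exempt with probability at most $1/2+o(1)$. Each trial then contains an error with probability at least $cL^{-1/2}$, whatever happened before it. With probability tending to one, the first $\lceil n^{1/3}\rceil\ge L^{4/3}$ trials contain an error and fewer than $n$ losses. Thus $N_{\rm c}>1/(2\gamma_k)\ge e^{cL}$.

\emph{Light load.} Let $\rho<1$. We first study one cycle under $\PP^\theta$, leaving unchanged the way in which the model responds to a given word. For a small constant $\delta$ put $w=\delta\sqrt{L\log n}$, and let
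\begin{equation}
t_1=\Big\lfloor\frac L\mu-\frac{L}{4(1+\mu)}\Big\rfloor. \label{t1}
\end{equation}
Then $(1+\mu)t_1=L/\mu+3L/4+O(1)$.

Let $G'$ say that $X_t>0$ and $|X_t-\mu t|\le w$ for $1\le t\le t_1$. As $w^2/L\to\infty$, Kolmogorov's inequality gives $\PP^\theta(G')\ge c$. On $G'$ there is no return to rest and no tight slot before $t_1$, and $t_1+K_{t_1}\ge L/\mu+2L/3$. So the cycle lasts beyond $L/\mu+2L/3$, and the departures from $t_1$ up to that time are already fixed by \eqref{dep}.

Put $u_i=\lfloor L/\mu\rfloor+2bi$ and $I_i=(u_i,u_i+2b]$ for $1\le i\le k=\lfloor w/2b\rfloor$. Let $E_i$ say that
\[
X_{u_i}=\max_{t_1\le t\le u_i}X_t\in[L+M,L+M+a)
\]
and that $2b+1$ floods follow. By \eqref{low} this forces a probe. We claim that on $G'$
\begin{equation}
\PP^\theta(E_i\mid\cF_{t_1})\ge cL^{-3/2}e^{-Cw^2/L}. \label{steer}
\end{equation}

The number of slots $j=u_i-t_1$ is of order $L$, and the required increment of $X$ is $\mu j+O(w)>0$. With probability at least $1/2$, the packet counts of all sizes other than $a$ in these slots are within $w$ of their means. The required increment is then produced by one value of the Poisson count of size $a$, at distance $O(w)$ from its mean. By Stirling's formula this value has probability at least $cL^{-1/2}e^{-Cw^2/L}$. Finally, a sequence with positive sum has a cyclic shift whose partial sums end at their maximum. Shifts of the slots preserve probability, so this costs at most a factor $j$. This proves \eqref{steer}. We choose $\delta$ so that $e^{-Cw^2/L}\ge n^{-1/10}$.

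Apply the observation at time $t_1$, separately for each of the at most $2w+1$ values of $X_{t_1}$. By \eqref{anti}, the probability of $G'$ together with an exempt pattern is at most $(2w+1)Nq^k$. Suppose that this is at most $\PP^\theta(G')/2$. Then an error in one of the probes $E_i$ has $\PP^\theta$-probability at least $cL^{-3/2}n^{-1/10}$. At the end of that probe $X\le L+C$. Hence, under $\PP$, each cycle contains an error with probability at least
\[
ce^{-\theta L}L^{-3/2}n^{-1/10},
\]
whatever happened before it.

Consider the first $J=\lceil ne^{\theta L}/L^2\rceil$ cycles. By Lemma \ref{cycles} they have $O(n/L)$ expected losses. The product of $J$ and the error bound is at least $cn^{9/10}L^{-7/2}\ge cL^{1/10}$, so the model fails with probability tending to one. Thus $N_{\rm c}\ge cq^{-k}/w\ge e^{c\sqrt{L\log n}}$. This completes the proof of Theorem \ref{main}.

\section{Results for Loss Counts}
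One might hope for a small model if less output is required. Let $R_t$ be the number of packets lost in slot $t$, and consider models that emit only one integer per slot. In overload this does not help.

\begin{theorem}\label{counts}
Fix $Z$ with at least two sizes, $M\ge b-1$ and positive rates with $\rho>1$. There is $c>0$ such that the following holds for large $L$ and all $H$. The first $H$ outputs of any Markovian model with at most $e^{cL}$ states are at total variation distance at least $1-2e^{-cH/L}$ from $(R_0,\dots,R_{H-1})$.
\end{theorem}

Loss counts do not reveal departures with certainty. We use instead that a burst of losses suppresses a second burst $L-a$ slots later. Let $d=\gcd Z$. Rounding $L$ down to a multiple of $d$ does not change the filter, so we assume $d\mid L$.

For an integer $r$, chosen below, a \emph{burst} at $t$ means that $R_{t+1},\dots,R_{t+b-1}$ are all at least $r$. Let $\pi_r$ be the probability of at least $r$ arrivals in a slot, and put
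\[
\alpha=\pi_r^{\,b-1},\qquad\eta_r=\frac{\lambda}{r+1}+\Big(1-\frac{\lambda_a}{\lambda}\Big)^r .
\]

\begin{lemma}\label{repel}
Given $\cF_t$, bursts occur at both $t$ and $t+L-a$ with probability at most $2b\eta_r\alpha^2$.
\end{lemma}
\begin{proof}
Call a slot \emph{blocked} if it starts with fewer than $a$ free places. Given the past, any slot has $r$ or more losses with probability at most $\pi_r$. An unblocked slot needs for this either more than $r$ arrivals, or exactly $r$ with none of size $a$. As $\pi_{r+1}\le\lambda\pi_r/(r+1)$, that has probability at most $\eta_r\pi_r$. By a union bound it suffices to show that the $2(b-1)$ slots concerned cannot all be blocked.

A slot that starts with a departure is not blocked. So if slots $t+1,\dots,t+b-1$ are blocked, $T$ increases at each of these $b-1$ instants. Since $T\le b-1$, this forces $T_{t+1}=1$. The last packet of $\z_{t+1}$ then departs at
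\[
t+|\z_{t+1}|\in(t+L-a,\,t+L].
\]
Because $a\le b-1$, this instant starts a slot of the second burst.
\end{proof}

Divide time into \emph{frames} of $(C_0+4)L$ slots, where $C_0$ is a large integer constant, and measure time from the start of a frame. Let $I$ consist of the $m$ integers from $(C_0+2)L$ on, and put
\begin{align*}
A&=\{t\in I:\mbox{burst at }t\},\\
B&=\{t\in I:\mbox{burst at }t+L-a\}.
\end{align*}
These sets are nearly disjoint by Lemma \ref{repel}. The next lemma, proven in Appendix D, says that a fixed set is very unlikely to separate them.

\begin{lemma}\label{spread}
There are constants $c_1,c_2\in(0,1)$, independent of $r$, with the following property. From any filter state at the start of a frame there is an event $G''$ of probability at least $3/4$ such that, for every $W\subseteq I$,
\[
\PP(G'',\,|A\cap W|+|B\setminus W|<c_1\alpha L)\le Ce^{-c_2\alpha L}.
\]
\end{lemma}

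\begin{proof}[Proof of Theorem \ref{counts}]
Fix $r$ with $\eta_r\le c_1^2/(16b)$, and put $\kappa=c_1\alpha/4$. The instant $(C_0+2)L+m+b$ lies after the slots defining $A$ and before those defining $B$. For a model state $s$ at that instant, let $W_s$ be the set of $t\in I$ which belong to $B$ with conditional probability at least $\kappa$. Define the statistic
\[
\Phi=\min_s\big(|A\cap W_s|+|B\setminus W_s|\big)-|A\cap B|/\kappa .
\]
It depends only on the outputs of the frame, and $|\Phi|\le L/\kappa$.

For the model, condition on the history and the state $s$ at the separating instant. Then $\EE|A\cap B|\ge\kappa|A\cap W_s|$ and $\EE|B\setminus W_s|\le\kappa m$. Hence
\[
\EE\Phi\le\kappa m\le c_1\alpha L/8 .
\]
For the filter, suppose that the model has at most $e^{c_2\alpha L/2}$ states. By Lemma \ref{spread} and a union bound, the minimum in $\Phi$ is at least $c_1\alpha L$ with probability at least $1/2$. With Lemma \ref{repel} this gives
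\[
\EE\Phi\ge c_1\alpha L/2-b\eta_r\alpha^2L/\kappa\ge c_1\alpha L/4 .
\]
Both bounds hold conditionally on all earlier frames. Compare the average of $\Phi$ over the $J$ complete frames with $3c_1\alpha L/16$. By Azuma's inequality this test misidentifies either source with probability at most $e^{-cJ}$. The theorem follows after decreasing $c$, which also makes it trivial when $J=0$.
\end{proof}

\section{Conclusion}
For fixed traffic with at least two packet sizes and a fixed bucket, the full state model is optimal among exact models of the trace, up to a constant factor. For approximate models of runs with $n\ge L^4$ losses, we have found the order of the logarithm of the least cardinality. For polynomial $n$, a polynomial model exists exactly when the load is below one, and it cannot be causal. In overload the cardinality remains exponential even for loss counts.

The lower bounds concern the joint law of a run. They do not exclude a small model that matches only a few stationary means. Our constants are not sharp, and they are not uniform as $\rho\to1$. Open directions include the transition near full load, lower bounds for loss counts when $\rho\le1$, and Markov modulated input.

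\section{Appendix A}
\subsection{Proof of Lemma \ref{cycles}}
(a) A flood directly after a tight slot causes a loss. So the expected number of tight slots before the slot of the $n$th loss, multiplied by the probability of a flood, is at most $n$.

(b) Let $\sigma$ be the first tight slot. Losses in it are confined to the arrival that makes it tight and to later arrivals, so their mean number is at most $1+\lambda$. From $\sigma+1$ until rest no token is discarded. During this time the level plus the lost volume has the increments of $X$. It is thus a supermartingale, bounded below, and the expected lost volume is at most $L+M$.

(c) On $\cA$ we have $K_t=X_t-M$ for $t\le\sigma$, and $\sigma+1$ is the first time at which $X\ge L-b+M$. The identity
\[
\PP(B\cap\cA)=\EE^\theta[e^{-\theta X_{\sigma+1}};B\cap\cA]
\]
therefore gives $\PP(B\cap\cA)\le Ce^{-\theta L}\PP^\theta(B\cap\cA)$. If $X$ stays positive and tends to infinity, then $\cA$ occurs, so $\PP^\theta(\cA)\ge c$. With conditional probability at least $c$, the arrival that makes slot $\sigma$ tight is the last one in that slot. In that case $X_{\sigma+1}\le L+M$. Hence $\PP(\cA)\ge ce^{-\theta L}$, and all claims follow. \qed

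\section{Appendix B}
\subsection{Proof of Lemma \ref{patterns}}
Let $\rho<1$, and let $\cG$ consist of all subsets of $\{0,\dots,w\}$ that contain $0$. Put $x=\theta/2$, so that $\psi(x)<0$. We have
\[
\EE[e^{xK_{u+1}}\mid\cF_u]\le e^{\psi(x)}e^{xK_u}+1 .
\]
Iterating from $K_{t+1}\le L$ and applying Markov's inequality, slot $t+j$ is tight with probability at most $C(e^{j\psi(x)}+e^{-xL})$. The sum over $w<j<L$ is at most $Ce^{-cw}$.

Let $\rho=1$, and let $g_1,g_2,\dots$ be the distances between successive tight slots from $t$ on. Given the past at the end of a tight slot, the next distance $g$ satisfies
\begin{align}
\PP(g>j)&\le Cj^{-1/2},&&j\ge1,\label{gup}\\
\PP(g>j)&\ge cj^{-1/2},&&1\le j\le L/2.\label{glow}
\end{align}
Both follow from \eqref{ladder}. For \eqref{gup}, the level starts at $L-2b$ or more, so a tight slot occurs by the time $X$ has risen by more than $b$. For \eqref{glow}, let $b+1$ empty slots bring the level to at most $L-b-1$, and let $X$ then not exceed its current value for $j$ slots. Rest is out of reach in this time, so none of these slots is tight.

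By \eqref{glow}, $\EE e^{-g/j}\le e^{-c/\sqrt j}$ conditionally on the past. Hence
\[
\PP(g_1+\dots+g_w<L)\le\exp(L/j-cw/\sqrt j).
\]
The choice $j=\lceil(2L/(cw))^2\rceil$ is admissible for $w\ge C\sqrt L$, and bounds this by $e^{-c'w^2/L}$. For smaller $w$ the bound $Ce^{-c'w^2/L}$ is trivial. By \eqref{gup}, $\EE g^{1/4}\le C$ conditionally on the past. So for a large constant $C_1$,
\[
\PP(g_1\cdots g_w>e^{C_1w})\le e^{-w}\le e^{-w^2/L}.
\]

Let $\cG$ consist of the sets with least element $0$ that have fewer than $w$ successive distances, with product at most $e^{C_1w}$. Their number is at most
\[
e^{2C_1w}\sum_{i<w}\Big(\sum_{g\ge1}g^{-2}\Big)^i\le e^{Cw}. \qquad\qed
\]

\section{Appendix C}
\subsection{Proof of Lemma \ref{fresh}}
Let $t_0\le\sigma$ be the last rest before the cut. The packets preceding the arrival that makes slot $\sigma$ tight are all accepted, and they leave the level above $L-2b$. So the departures in $(\sigma+1,\sigma+1+m]$ are exactly the points \eqref{dep} in that interval.

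For $\rho\ge1$, measure time from the start of the trial and let $G=\{\sigma<L^3\}$. Outside $G$ the free walk stays below $L+M$ for $L^3$ slots. By the invariance principle, or the law of large numbers if $\rho>1$, this has probability $o(1)$. Now apply \eqref{anti} to each of the at most $L^6$ possible pairs $(t_0,\sigma)$.

For $\rho<1$, measure time from $t_0$. The cycle then has law $\PP(\cdot\mid\cA)$, so by Lemma \ref{cycles}(c) it suffices to bound $\PP^\theta$-probabilities on $\cA$. On $\cA$ the cut is the first passage time $\sigma'$ of $X$ to $[L-b+M,\infty)$. With $t_1$ from \eqref{t1}, let $G$ say that
\[
|\sigma'-L/\mu|\le\sqrt L\log L,\qquad t_1+X_{t_1}\ge L/\mu+2L/3 .
\]
Kolmogorov's inequality gives $\PP^\theta(G)\to1$.

Fix one of the $O(\sqrt L\log L)$ values $v$ of $\sigma'$ allowed by $G$. Let $B_v$ say that the second condition of $G$ holds and that the points $S_j-M$ meet $v+\Pi$ exactly in $v+V$. The volume arriving before $t_1$ is $t_1+X_{t_1}$, so $B_v\in\cF_{t_1}$. By \eqref{anti}, $\PP^\theta(B_v)\le q^k$.

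Since $v-1-t_1\ge cL$, every value of $X_{v-1}$ has probability at most $C/\sqrt L$ given $\cF_{t_1}$, as this already holds for the Poisson count of size $a$. Passage at time $v$ from $i$ below the threshold requires $|\omega_{v-1}|>i$. Hence
\[
\PP^\theta(\sigma'=v\mid\cF_{t_1})\le\frac C{\sqrt L}\sum_{i\ge1}\PP^\theta(|\omega_0|>i)\le\frac{C}{\sqrt L}.
\]
Summing $\PP^\theta(B_v,\sigma'=v)$ over $v$ gives $Cq^k\log L$. \qed

\subsection{Proof of Lemma \ref{probes}}
Let $p_0>0$ be the probability of $2b+1$ consecutive floods. For $\rho<1$ and small $\delta$ we have $k(2b+1)\le m$, so $\PP(E)\ge p_0^k\ge n^{-1/4}$.

Otherwise consider $k'=\lceil2k/p_0\rceil$ steps. After the first $2b+1$ slots of a step, $X$ is at most $2b+1$ below its maximum. For $\rho>1$ the duration $\tau$ of a step thus has finite mean, and the law of large numbers gives $\PP(E)\to1$ for small $\delta$.

For $\rho=1$, \eqref{ladder} gives $\PP(\tau>j)\le Cj^{-1/2}$. Put $j=(\delta'L/k')^2$, where $\delta'$ is a small constant and $\delta$ is much smaller, so that $j$ is large. All $k'$ steps have duration at most $j$ with probability at least
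\[
e^{-Ck'/\sqrt j}=e^{-Ck'^2/(\delta'L)}\ge n^{-1/5}.
\]
Given this, the steps are still independent. Each has mean duration at most $C\sqrt j$, and each begins with $2b+1$ floods with probability at least $p_0$. By Markov's inequality their total duration is at most $m$ with probability at least $3/4$. By Chebyshev's inequality at least $k$ of them are probes with probability at least $3/4$. So $\PP(E)\ge n^{-1/5}/2\ge n^{-1/4}$. \qed

\section{Appendix D}
\subsection{Proof of Lemma \ref{spread}}
Since $\rho>1$, we have $\psi(-x)<0$ for small $x>0$. The exponential maximal inequality for the reversed walk gives
\[
\PP\big(\max_{v\le t}(X_v-X_t)>\Delta\big)\le e^{-c\Delta}.
\]
For large $C_0$ and $t\ge C_0L$, a Chernoff bound gives $\PP(X_t<L+M)\le e^{-cL}$. By \eqref{low}, from any initial state and for such $t$,
\begin{equation}
\PP(K_t<L-\Delta)\le Ce^{-c\Delta}+e^{-cL}. \label{top}
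\end{equation}

We will choose large integer constants $\Delta_1$ and then $\Delta_2$. Let $G''$ say that, among the last $4L$ instants of the frame, none is a rest and at most $L/\Delta_i^2$ have $K_t<L-\Delta_i$, for $i=1,2$. By \eqref{top} and Markov's inequality, $\PP(G'')\ge3/4$. On $G''$ no token is discarded in this range, so $t+K_t$ is constant modulo $d$ there.

Fix $W$, and put $U=W\cup((I\setminus W)+L-a)$. Then $|A\cap W|+|B\setminus W|$ is the number of bursts in $U$. Since $d\mid L-a$, each residue class modulo $d$ contains at least $\lfloor m/d\rfloor$ points of $U$.

Choose an integer $C_2$ such that every multiple of $d$ from $C_2$ on is a sum of packet sizes, and put $C_3=C_2+\Delta_1+2b$. In each residue class fix at least $c_3L/\Delta_1$ \emph{targets} in $U$, more than $C_3$ apart. Here $c_3$ does not depend on $\Delta_1$, and we take $\Delta_1\ge2/c_3$.

For each residue class we use the following Chernoff bound twice. Suppose that attempts use disjoint time intervals, and that an attempt which is \emph{enabled} at its start succeeds with conditional probability at least $\pi$. Then the probability that at least $j$ attempts are enabled and fewer than $\pi j/2$ succeed is at most $e^{-\pi j/8}$.

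\emph{Placing large packets.} Call a target $t$ a \emph{site} if a packet of size $b$ departs at $t+b$. The attempt for $t$ starts at $v=t-L-C_2$. It is enabled if $K_v\ge L-\Delta_1$ and $v+K_v\equiv t\pmod d$. Then $t-v-K_v$ is a multiple of $d$ in $[C_2,C_2+\Delta_1]$. With probability at least $c$, the next $C_3$ slots are empty and the following slot brings a word of this volume and then a packet of size $b$. That slot is not tight, so all its packets are accepted and $t$ is a site.

On $G''$, at least $c_3L/(2\Delta_1)$ attempts are enabled in the residue class of $t+K_t$. Outside an event of probability $de^{-cL}$, this class therefore has at least $c_4L$ sites, where $c_4>0$ does not depend on $\Delta_2$. We take $\Delta_2^2\ge2/c_4$.

\emph{Producing bursts.} A second attempt for $t$ starts at instant $t$. It is enabled if $K_t\ge L-\Delta_2$ and $t$ is a site, which is then known. If slot $t$ brings $a^{\Delta_2+1}$, it leaves fewer than $a$ free places. Nothing departs at $t+1,\dots,t+b-1$, so every arrival in those slots is lost. The attempt thus yields a burst with probability at least $c\alpha$.

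On $G''$, and outside the exceptional event above, at least $c_4L/2$ of these attempts are enabled in one residue class. Outside a further event of probability $de^{-c\alpha L}$, they yield at least $c_1\alpha L$ bursts. None of the constants depends on $r$ or $W$. \qed

\end{document}
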